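# A residue calculus for instrumental variables in models with analytic responses

Claude

*Autonomous unpublished manuscript*

**Abstract**:

Wong (2021) used an instrument $Z$ to identify the mean effect of $X$ on $Y$ at the treatment values that subjects actually take. We identify the causal effect $\theta(x)$ at any prescribed value $x$, from an arbitrarily short range of $Z$ and without completeness or monotonicity. We assume that the mean response curves are entire functions, and that $X$ is a polynomial in $Z$ with bounded random coefficients whose top coefficient, when nonzero, is bounded away from zero. The subject-level effect must be uncorrelated with one explicit weight. Under rank and coercivity conditions, and if the weight has nonzero mean, the result extends to vector $X$ and to algebraic treatment equations of unknown form. For a scalar polynomial model with positive top coefficient, we determine exactly which finite sets of zero-correlation conditions between the two effects identify $\theta$.

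## 1) Introduction

This paper concerns the structural equations

$$Y=f(X,U),\qquad X=g(Z,U),\qquad (1)$$

in which the instrument $Z$ is independent of an unobserved $U$ of any dimension. We write $X_z=g(z,U)$ and $h(x,u)=\partial f(x,u)/\partial x$. Throughout, $f$ is continuously differentiable in $x$, and $f$ and $h$ are bounded uniformly in $u$ on bounded sets of $x$. The target is the causal effect $\theta(x)=Eh(x,U)$.

In the scalar case, Theorem 3 of Wong (2021) assumes

$$\mathrm{Cov}\big(h(X_z,U),\ \partial X_z/\partial z\big)=0.\qquad (\mathrm{W})$$

It concludes that $a(z)\phi(z)=b(z)$, where $\phi(z)=Eh(X_z,U)$ and $a,b$ are the derivatives of $E(X|Z=z)$ and $E(Y|Z=z)$. This identifies $\phi(z)$ when $a(z)\ne0$. That paper leaves open the weakest further assumption that leads from $\phi$ to $\theta$. Three examples show the difficulty. All their coefficients are bounded.

Example 1: Let $Y=U_1X+U_2X^2$ and $X=K_0+Z$. Condition (W) holds, but

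$$\phi(z)=E(\theta(X)|Z=z)+2\,\mathrm{Cov}(U_2,K_0).$$

Inverting the conditional expectation therefore gives the wrong answer when subjects choose their treatment level in view of their own response curve. Here the problem can be repaired by conditioning on the control variable $X-Z$.

Example 2: Let $Y=U_1+U_2e^{-U_3X}$ and $X=K_0+K_1Z+K_2Z^2$, where the six coefficients are dependent. The same selection is present. In addition, the curves $z\mapsto X_z$ of different subjects cross, so the rank of $X$ given $Z$ is in general not a control variable. Section 2 treats this model.

Example 3: There are $n$ treatments $X_j=C_js_j(Z)^2+\sum_lC_{jl}s_l(Z)+B_j$, with random coefficients and unknown smooth indexes $s_1,\dots,s_n$. The response is a polynomial in $X$ whose coefficients are dependent on those of the treatment equations. Section 3 treats this model.

Our approach rests on one observation. If the response curve is entire and $X_z$ is a polynomial in $z$, then in

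$$\frac{f(X_z,U)}{X_z-x}=\frac{f(X_z,U)-f(x,U)}{X_z-x}+\frac{f(x,U)}{X_z-x}$$

the first term on the right is entire in $z$. A contour integral removes it. What remains is the counterfactual $f(x,U)$ times a weight that depends only on how $X$ responds to $Z$.

Theorem 1 uses this to identify $\theta(x)$ when $h(x,U)$ is uncorrelated with the weight and the nonzero values of the top coefficient stay away from zero. As in Wong's theorem, the zero-correlation condition involves only the change of $Y$ caused by $X$ and the change of $X$ caused by $Z$. It places no restriction on confounding through the levels of $X$ and $Y$. Theorem 2 gives a vector version under a coercivity condition. Theorem 3 shows that, in the scalar polynomial model with positive top coefficient, these weights give the weakest zero-correlation conditions that suffice, even if (W) is also assumed.

The functional restrictions are stronger than the smoothness assumed by Wong (2021), so our theorems do not contain his. Theorem 4 shows that neither analyticity nor the condition on the top coefficient can simply be dropped. We use the joint distribution of $(Y,X,Z)$, and we prove identification only. Analytic continuation can be very unstable, and we claim no rate of estimation.

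We have not found these results in the literature, but several lines of work are close.

Wong (2022) identifies $\theta$ for scalar $X$ through an integral equation, and Kawakami, Kuroki and Tian (2023) estimate its solution. That result needs completeness and zero correlation between $h(x,U)$ and $I(X_z\le x)$ for all $x,z$, which in general fails in the examples above. Under monotonicity in $z$, Angrist, Graddy and Imbens (2000) and Chernozhukov et al. (2026) interpret instrumental variable ratios as weighted averages of effects at the treatment values that the instrument induces.

Control variable methods allow selection on the response curve, but require each treatment to be monotone in a scalar disturbance (Florens et al. 2008, Imbens and Newey 2009, Masten and Torgovitsky 2014). Chen, Zhang and Cui (2026) instead require the treatment density to be additive in the instrument and the confounder. Kasy (2014) sought identification from monotonicity in $z$ and a large support, which proved insufficient (Hoderlein, Holzmann, Kasy and Meister 2016).

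The closest work is Hoderlein, Holzmann and Meister (2017). With both equations linear, they show that identification fails in general and is restored when the slope of the treatment equation is independent of the outcome coefficients. The idea of restricting only the dependence on that slope is theirs. Extrapolation from a small support is also familiar in random coefficient models (Beran and Millar 1994, Masten 2018).

Sections 2 and 3 cover scalar and vector variables respectively. Section 4 examines necessity, and all proofs are collected in section 5.

## 2) The case of real-valued $X$ and $Z$

Let $Z$ be bounded, with infinitely many points in its support. Any short interval will do. Assume

$$X_z=K_0+K_1z+\dots+K_Dz^D,\qquad (2)$$

where the $K_j$ are bounded functions of $U$ and $D\ge1$ may be unknown. The vector $K=(K_1,\dots,K_D)$ carries the same information as the function $z\mapsto\partial X_z/\partial z$. Let

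$$F(x)=E(f(x,U)\,|\,K_0,K),$$

computed from a regular conditional distribution. This is the mean response curve among subjects who share a treatment equation. We need three conditions:

i) $Z$ is independent of $U$.

ii) $F$ extends to an entire function, and $\sup_{x\in\mathbb C,\,|x|\le r}|F(x)|$ is a bounded random variable for every $r$.

iii) $P(K_D\ne0)>0$, and $P(0<|K_D|<c)=0$ for some $c>0$.

Condition (ii) covers polynomial, exponential, probit and trigonometric curves with bounded random parameters, and mixtures of them. No parametric form need be known. Condition (iii) allows subjects to move in opposite directions, and allows some not to move at all.

For $k=(k_1,\dots,k_D)$ with $k_D\neq0$, define $w_j(k)$ by the power series

$$\frac1{k_D+k_{D-1}\tau+\dots+k_1\tau^{D-1}}=\sum_{j\ge0}w_j(k)\tau^j.$$

For $0\le j\le D-1$, put $W_j=\mathrm{sgn}(K_D)\,w_j(K)$, with $W_j=0$ when $K_D=0$. In particular $W_0=I(K_D\ne0)/|K_D|$. We call a quantity identifiable if it has the same value in any two models that satisfy the stated conditions and give the same distribution of $(Y,X,Z)$.

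<u>Theorem 1 (scalar case)</u>: Assume (2) and (i)–(iii), and let $W$ be a fixed linear combination of $W_0,\dots,W_{D-1}$. Then $A=E(W)$ and $M(x)=E(Wf(x,U))$ are identifiable for every real $x$. If moreover $A\neq0$ and $h(x,U)$ is uncorrelated with $W$, then $\theta(x)$ is identifiable through

$$A\,\theta(x)=M'(x).$$

For $W=W_0$ we always have $A>0$.

The proof computes $M(x)$ as follows.

Step 1: Continue $E(Ye^{i\xi X}|Z=z)$ analytically to all real $z$.

Step 2: From this, obtain $G(z)=E\{Y|X-x|^{-1}I(|X-x|>cz^D/2)\,|\,Z=z\}$ for large $z$.

Step 3: Expand $G$ in a Laurent series. The coefficient of $z^{-D-j}$ is $E(W_jf(x,U))$.

With no zero-correlation condition at all, the choice $W=W_0$ gives the whole dose-response curve $M/A$ of one reweighted population, the same population for every $x$. If $|K_D|$ is nonrandom, this is the original population. Then $\theta$ is identifiable however $f(\cdot,U)$ depends on the coefficients.

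The weight is easiest to understand when $D=1$ and $Z$ ranges over the whole line. A subject with slope $K_1$ spends a length $dx/|K_1|$ of the $z$-axis near $x$, so integrating over $z$ produces the weight $1/|K_1|$. For $D\ge2$ this length also depends on $K_0-x$, and so is confounded. The contour integral sums over all complex roots of $X_z=x$, and the dependence on $K_0-x$ cancels in the sum.

<u>Example 2</u> (continued): Suppose that $|K_2|\ge c$ and that $(U_2,U_3)$ is independent of $K_2$. Then $\theta$ is identifiable. The pair $(U_2,U_3)$ may depend on $K_0$ and $K_1$, and $U_1$ may depend on all the other coefficients.

## 3) The case of vector-valued $X$ and $Z$

Now let $X\in\mathbb R^n$, and let the support of $Z$ be a rectangle in $\mathbb R^m$ with nonempty interior. Assume

$$X_z=K_0+K\,t(z),\qquad (3)$$

where $K_0$ is a bounded random vector and $K$ is a bounded random $n\times N$ matrix, both functions of $U$. The map $t$ is continuously differentiable and takes values in $\mathbb R^N\cap V$, where $V\subset\mathbb C^N$ is an irreducible algebraic variety. None of $N$, $t$, $V$ has to be known. For instance, a polynomial in an unknown scalar index $s(z)$ has $t=(s,s^2,\dots,s^D)$, and $V$ is the curve traced by this vector for complex $s$.

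Define $F$ as before, and write $\langle u,v\rangle=\sum_ju_j\bar v_j$. The conditions become:

i\*) $Z$ is independent of $U$.

ii\*) Condition (ii) holds with $\mathbb C^n$ in place of $\mathbb C$.

iii\*) The Jacobian $a(z)$ of $E(X|Z=z)$ has rank $n$ at some interior point.

iv\*) There are $c,r>0$ such that, almost surely, $\mathrm{Re}\langle Kv,(EK)v\rangle\ge c|v|^2$ for all $v\in V$ with $|v|\ge r$.

The coercivity condition (iv\*) says that, far out on $V$, each subject's response makes an acute angle with the mean response. For a polynomial in a scalar index, it holds if the top coefficient is positive and bounded away from zero.

Let $\pi(v)=EK_0+(EK)v$, so that $\pi(t(z))=E(X|Z=z)$. Let $\mathcal A_R$ denote the following average: first over the points $v\in V$ with $\pi(v)=T$, and then over $T$ uniform on the sphere $|T|=R$ in $\mathbb C^n$. Define

$$W=\mathrm{Re}\ \mathcal A_R\left\{\left(\frac{R^2}{\langle Kv,T\rangle}\right)^{n}\right\}.\qquad (4)$$

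<u>Theorem 2 (vector case)</u>: Assume (3) and (i\*)–(iv\*). For large $R$, formula (4) defines a bounded function of $K$ that does not depend on $R$. The quantities $A=E(W)$ and $M(x)=E(Wf(x,U))$ are identifiable for every $x\in\mathbb R^n$. If moreover $A\ne0$ and each component of $h(x,U)$ is uncorrelated with $W$, then $\theta(x)$ is identifiable through

$$A\,\theta(x)=\nabla M(x).$$

We have $W>0$, and hence $A>0$, in each of the following cases:

a) $n=1$.

b) $Kv=C(EK)v+o(|v|)$ as $v\to\infty$ in $V$, for a real random $n\times n$ matrix $C$. In this case $W=1/\det C$.

The zero-correlation condition holds whenever $E(h(x,U)|K)=\theta(x)$, so it can be justified without computing $W$. It is vacuous when $C$ is the identity, that is, when the leading part of the treatment equation is common to all subjects.

<u>Example 3</u> (continued): Take $t=(s_1,\dots,s_n,s_1^2,\dots,s_n^2)$, and suppose that all $C_j\ge c>0$ and that (iii\*) holds. Then (iv\*) holds, and case (b) gives $W=\prod_jE(C_j)/C_j$. One scalar weight thus serves for all $n$ components of $\theta$. Apart from the zero correlation with this weight, the coefficients $B_j$ and $C_{jl}$ may be related to the response in any way.

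## 4) Necessity of the conditions

One might expect that $h(x,U)$ should be uncorrelated with $\partial X_z/\partial z$ itself, and not with a reciprocal. The next theorem decides among all conditions of this type in model (2).

Fix $D\ge 1$ and a distribution for $Z$ as in section 2. Let $Q\subset\mathbb R^D$ be a bounded open rectangle whose closure lies in $\{k_D>0\}$, and let $p$ be a continuous positive probability density on $Q$. Let $\omega_1,\dots,\omega_r$ be bounded $C^2$ functions on $Q$, with $r=0$ allowed. Let $\mathcal M$ be the class of models satisfying (2), (i) and (ii) in which $K$ has density $p$, condition (W) holds for all $z$, and

$$\mathrm{Cov}\big(h(x,U),\omega_l(K)\big)=0\quad\text{for all }x\text{ and }l=1,\dots,r.\qquad (5)$$

Let $\mathcal W$ be the linear span of $w_0,\dots,w_{D-1}$ on $Q$.

<u>Theorem 3</u>: For any real $x_0$, the effect $\theta(x_0)$ is identifiable in $\mathcal M$ if and only if some linear combination of $1,\omega_1,\dots,\omega_r$ belongs to $\mathcal W$ and has nonzero mean under $p$. The same is true if (W) is removed from the definition of $\mathcal M$.

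Thus a list (5) identifies $\theta$ exactly when it already contains the condition of Theorem 1. For $D=1$, the span of $1,\omega_1,\dots,\omega_r$ must contain $1/k_1$. For any $D$, no finite list of polynomials suffices, because the members of $\mathcal W$ are homogeneous of degree $-1$. When the criterion fails, $\theta$ cannot be obtained even from the whole observed distribution. Within this class of models and of assumptions, this settles what must be added to (W) in order to reach $\theta$.

The two remaining restrictions of Theorem 1 also matter.

<u>Theorem 4</u>: In each case below there are two models satisfying (2) and (i) that give the same distribution of $(X,Y)$ given $Z=z$ for every real $z$, but different functions $\theta$.

a) $X_z=K_0+K_1z$ with $0<K_1<1$. Conditions (ii) and (W) hold, $a(z)\ne0$, and the whole function $f(\cdot,U)$ is independent of $K_1$.

b) $X_z=K_0+K_1z+z^3$, so that (iii) holds and $W_0=1$. The function $f$ is infinitely differentiable in $x$, and each derivative is uniformly bounded.

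By (a), Wong's conditions do not identify $\theta$ even when the two effects are fully independent, and (iii) cannot be replaced by $a(z)\neq0$. By (b), condition (ii) cannot be replaced by smoothness, however wide the range of $Z$.

## 5) Proofs

**Proof of Theorem 1:**

For real $\xi$, the function $z\mapsto E\{F(X_z)e^{i\xi X_z}\}$ is entire, by (ii) and the boundedness of the coefficients. By (i), it is the continuous version of $E(Ye^{i\xi X}|Z=z)$ on the support of $Z$. That support has an accumulation point, so the function is identifiable everywhere. By uniqueness of Fourier transforms, the signed measure

$$\nu_z(\cdot)=E\{F(X_z)I(X_z\in\cdot)\}$$

is identifiable for every real $z$. Replacing $Y$ by 1 identifies the distribution of $X_z$. This identifies $D$, since $E(X_z^2)$ is a polynomial of degree $2D$.

Fix a real $x$. Choose $R$ so that, almost surely,

$$|X_z-x-K_Dz^D|<c|z|^D/2\quad\text{for all complex }z\text{ with }|z|>R.$$

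When two models are compared, take $c$ and $R$ valid for both. Define

$$G(z)=E\left\{\mathrm{sgn}(K_D)\frac{F(X_z)}{X_z-x}\right\},$$

where the integrand is 0 when $K_D=0$. By (iii), $G$ is holomorphic on $|z|>R$. For real $z>R$, we have $K_D\ne0$ if and only if $|X_z-x|>cz^D/2$, and in that event $X_z-x$ has the sign of $K_D$. Hence

$$G(z)=\int_{|u-x|>cz^D/2}|u-x|^{-1}\,\nu_z(du).$$

So $G$ is identifiable on a half-line, and therefore on all of $|z|>R$.

For each subject, $(F(X_z)-F(x))/(X_z-x)$ is entire in $z$. Also, when $K_D\neq0$,

$$\frac1{X_z-x}=\frac{z^{-D}}{K_D+K_{D-1}z^{-1}+\dots+(K_0-x)z^{-D}}.$$

For $j\le D-1$, the coefficient of $z^{-D-j}$ in this expansion does not involve $K_0-x$ and equals $w_j(K)$. By Fubini's theorem,

$$\frac1{2\pi i}\oint_{|z|=2R}z^{D+j-1}G(z)\,dz=E(W_jF(x))=E(W_jf(x,U)).$$

This identifies $M(x)$, and replacing $Y$ by 1 identifies $A$. Since $W$ is bounded,

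$$M'(x)=E(Wh(x,U))=A\theta(x)+\mathrm{Cov}(W,h(x,U)).\qquad\blacksquare$$

**Proof of Theorem 2:**

The kernel in (4) is of the classical Cauchy–Fantappiè type, and part 2 below is a form of the residue calculus in several variables (Griffiths and Harris 1978, Chapter 5). We prove the properties we need directly. We write $u\cdot v=\sum_ju_jv_j$.

*Part 1: the covering.* Taking expectations in (iv\*) gives $|(EK)v|^2\ge c|v|^2$ for large $v\in V$. Thus $\pi:V\to\mathbb C^n$ is proper, and $|\pi(v)|$ is comparable to $|v|$ for large $v$. The fibres are compact algebraic sets, hence finite. By (iii\*), the image contains an open subset of $\mathbb R^n$, so it is Zariski dense and $\dim V=n$.

We use two standard facts (Mumford 1976, Chapters 3 and 4). First, outside a proper algebraic subset $\Delta\subset\mathbb C^n$, such a map is a holomorphic covering with finitely many sheets. Second, an irreducible variety stays connected when a proper algebraic subset is removed. The covering is therefore connected, and remains so if $\Delta$ is enlarged to another proper algebraic subset.

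For a function $G(v)$, let $\mathrm{Tr}\,G(T)$ be its average over $\pi^{-1}(T)$, for $T\notin\Delta$. Suppose $G$ is holomorphic near the relevant fibres, possibly with holomorphic parameters. Then $\mathrm{Tr}\,G$ is holomorphic off $\Delta$ and, by properness, locally bounded. By Riemann's extension theorem it extends holomorphically across $\Delta$. The set $\Delta$ has measure zero on each sphere $|T|=R$, so $\mathcal A_R$ is well defined.

By (iv\*), there is $c'>0$ with the following property. For each bounded set of vectors $y$ there is $R_0$ such that, almost surely,

$$\mathrm{Re}\langle Kv+y,T\rangle\ge c'|T|^2\quad\text{whenever }v\in V,\ \pi(v)=T,\ |T|>R_0.\qquad (6)$$

*Part 2: a formula for one subject.* Fix $K$ and $y$, and put $\ell(v)=Kv+y$. For $G$ entire on $\mathbb C^N$ and $R>R_0$, let

$$L_y(G)=\mathcal A_R\{G(v)\,R^{2n}\langle\ell(v),T\rangle^{-n}\}.$$

We claim that $L_y(G)$ does not depend on $R$, that $L_y(\ell_jG)=0$ for each $j$, and that $L_y(1)=L_0(1)$.

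For $l=n-1$ and $l=n$, let $H_l(T,s)=\mathrm{Tr}\{G(v)(\ell(v)\cdot s)^{-l}\}$. This is holomorphic on the open set of $(T,s)$ where $\ell(v)\cdot s$ has no zero on $\pi^{-1}(T)$. For a unit vector $u\in\mathbb C^n$, it follows from (6) that $\lambda\mapsto H_l(\lambda u,\bar u)$ is holomorphic on $|\lambda|>R_0$. With $T=\lambda u$ and $|\lambda|=R$, homogeneity in $s$ gives

$$R^{2n}H_n(T,\bar T)=\lambda^nH_n(\lambda u,\bar u),$$

$$R^{2n-2}\,T_jH_{n-1}(T,\bar T)=u_j\lambda^nH_{n-1}(\lambda u,\bar u).$$

Averaging a right side over $\arg\lambda$ gives a Laurent coefficient, which does not depend on $R$. Averaging next over $u$ shows that the spherical means of both left sides do not depend on $R$. The first of these means is $L_y(G)$, which proves the first claim.

If $n=1$, then $L_y(\ell G)$ is the mean of the entire function $T\cdot\mathrm{Tr}\,G(T)$ over a circle centred at 0, so it vanishes. If $n\ge2$, then

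$$\frac{\partial}{\partial\bar T_j}H_{n-1}(T,\bar T)=(1-n)\,\mathrm{Tr}\{\ell_jG\,\langle\ell,T\rangle^{-n}\}.$$

Integrate this over a shell $R_1<|T|<R_2$ with $R_1>R_0$. The right side gives a nonzero multiple of $L_y(\ell_jG)$. By the divergence theorem, the left side gives a multiple of the difference between the spherical means of $R^{2n-2}T_jH_{n-1}(T,\bar T)$ at $R_2$ and $R_1$. That difference is zero, which proves the second claim.

By (6), $|L_y(1)-L_0(1)|\le n|y|R^{2n+1}(c'R^2)^{-n-1}$. Letting $R\to\infty$ proves the third claim.

In particular, $W=\mathrm{Re}\,L_0(1)$ does not depend on $R$, and $|W|\le c'^{-n}$. Now take $y=K_0-x$. Then

$$F(K_0+Kv)-F(x)=\sum_j\ell_j(v)\int_0^1(\partial_jF)(x+\tau\ell(v))\,d\tau,$$

and each integral is entire in $v$. The three claims give

$$L_y\{F(K_0+Kv)\}=F(x)L_0(1).\qquad (7)$$

*Part 3: an identifiable entire function.* Define

$$\Phi(v,\xi)=E\{F(K_0+Kv)e^{\xi\cdot(K_0+Kv)}\},\qquad\Psi(T,\xi)=\mathrm{Tr}\,\Phi(\cdot,\xi)(T).$$

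Both functions are entire. Consider a second model with the same observed distribution, and mark its objects with a tilde. Its $N$, $t$ and $V$ may be different. Enlarge $\Delta$ so that it serves for both models.

By (iii\*), there are an open ball $O\subset\mathbb R^n$ and a continuous map $\sigma$ from $O$ into the support of $Z$ such that $E(X|Z=\sigma(T))=T$. Choose $O$ so that the complex ball $O'$ with the same centre and radius misses $\Delta$. Then $t(\sigma(T))$ is a continuous section of the covering over $O$. It is therefore the restriction of a holomorphic section $v(T)$ over $O'$. Define $\tilde v(T)$ in the same way. By (i\*), for $T\in O$,

$$\Phi(v(T),\xi)=E(Ye^{\xi\cdot X}|Z=\sigma(T))=\tilde\Phi(\tilde v(T),\xi).$$

The outer equality then holds on $O'$, and it persists under continuation along loops in $\mathbb C^n\setminus\Delta$. Each loop permutes the sheets of both coverings. The resulting pairs of permutations form a finite group, which is transitive on the sheets of each covering because each covering is connected. Averaging the equality over this group gives $\Psi=\tilde\Psi$ on $O'$, and hence everywhere.

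*Part 4: conclusion.* For $\mathrm{Re}\,\zeta>0$ we have $(n-1)!\,\zeta^{-n}=\int_0^\infty\rho^{n-1}e^{-\rho\zeta}d\rho$. Apply this in (7) with $\zeta=\langle K_0+Kv-x,T\rangle$, and take expectations and real parts. Fubini's theorem applies by (6) and (ii\*). For all large $R$ we obtain

$$M(x)=\mathrm{Re}\ \frac{R^{2n}}{(n-1)!}\ \underset{|T|=R}{\mathrm{mean}}\int_0^\infty\rho^{n-1}e^{\rho x\cdot\bar T}\,\Psi(T,-\rho\bar T)\,d\rho.$$

So $M$ is identifiable, and replacing $Y$ by 1 identifies $A$. The equation for $\theta$ follows by differentiation, as in Theorem 1.

Case (a) follows from (6), since $\mathrm{Re}\,\zeta>0$ implies $\mathrm{Re}(1/\zeta)>0$.

In case (b), $\langle Kv,T\rangle/R^2-\langle Cu,u\rangle\to0$ uniformly as $R\to\infty$, where $u=T/R$. By (6), the symmetric part of $C$ is positive definite, so $\det C>0$. The Gaussian integral $\int_{\mathbb C^n}e^{-\langle CT,T\rangle}$ equals $1/\det C$ times its value at the identity matrix. In polar coordinates, this says that the mean of $\langle Cu,u\rangle^{-n}$ over the unit sphere is $1/\det C$. Hence $W=1/\det C$. $\blacksquare$

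**Proof of Theorem 3:**

Suppose that such a linear combination $w$ exists. By (5), $h(x,U)$ is uncorrelated with $W=w(K)$, and $E(W)\neq0$. Theorem 1 applies, and (W) is not used. For the converse, suppose that no such combination exists. We construct two members of $\mathcal M$ with the same observed distribution and different values of $\theta(x_0)$.

*Part 1: differential equations for $\mathcal W$.* Write $\kappa=(k_0,k)$, $x_z=\sum_{j=0}^Dk_jz^j$ and $\partial_j=\partial/\partial k_j$. Let

$$J_{ij}=\partial_i\partial_j-\partial_{i-1}\partial_{j+1},\qquad1\le i\le j\le D-1.$$

Operators of this kind go back to John (1938); see also Gelfand, Kapranov and Zelevinsky (1990). For any smooth function $\gamma$,

$$J_{ij}\gamma(x_z)=0,\qquad\sum_{j=0}^Dk_j\partial_j\gamma(x_z)=x_z\gamma'(x_z).\qquad (8)$$

For $\omega\in C^2(Q)$, regarded as free of $k_0$, let $\mathcal L\omega$ be the vector with components $\omega+k\cdot\nabla\omega$ and $J_{ij}\omega$. We claim that $\ker\mathcal L=\mathcal W$.

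For $j\le D-1$, $w_j(k)$ is the integral of $z^{D+j-1}/(2\pi i\,x_z)$ over a large circle, and it is free of $k_0$. So (8) with $\gamma(x)=1/x$ gives $\mathcal Lw_j=0$. These $D$ functions are linearly independent. Indeed $w_0=1/k_D$, and for $1\le j\le D-1$, $w_j$ equals $-k_{D-j}/k_D^2$ plus a function of $k_{D-j+1},\dots,k_D$.

Conversely, let $\mathcal L\omega=0$. The equations $J_{ij}\omega=0$ show that $\partial_i\partial_j\omega$ depends on $(i,j)$ only through $i+j$. Call it $u_{i+j}$. Since $\partial_0\omega=0$, we have $u_s=0$ for $s\le D$. Differentiating $\omega+k\cdot\nabla\omega=0$ gives

$$\sum_{j=1}^Dk_ju_{i+j}=-2\partial_i\omega,\qquad i=1,\dots,D.$$

This system is triangular in $u_{D+1},\dots,u_{2D}$, with diagonal entries $k_D\ne0$. Hence $\nabla\omega$ satisfies a linear homogeneous differential equation along every segment in $Q$, and is determined by its value at one point. So is $\omega=-k\cdot\nabla\omega$. Thus $\dim\ker\mathcal L\le D$, which proves the claim.

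Put $\omega_l^\circ=\omega_l-\int\omega_lp$. Then $\mathcal L1$ is not a linear combination of the $\mathcal L\omega^\circ_l$. Otherwise some $1-\sum_lc_l\omega^\circ_l$ would lie in $\mathcal W$ and have mean 1. By linear algebra, there are $\eta,\eta_{ij}\in C_c^\infty(Q)$ whose integral pairing with $\mathcal L1$ is 1 and with every $\mathcal L\omega^\circ_l$ is 0. After integration by parts, the function

$$q=\eta-\sum_{j\ge1}\partial_j(k_j\eta)+\sum J_{ij}\eta_{ij}$$

satisfies

$$\int q=1,\qquad\int q\,\omega^\circ_l=0\quad(l=1,\dots,r).\qquad (9)$$

*Part 2: a perturbation that cannot be observed.* Choose $\beta\in C_c^\infty(0,1)$ with integral 1. Choose a real function $\psi(x)=\int e^{i\lambda x}\hat\psi(\lambda)d\lambda$ with $\hat\psi\in C_c^\infty(-1,1)$ and $\psi''(x_0)\ne0$. For example, let $\hat\psi$ be $e^{-i\lambda x_0}$ times an even nonnegative bump function. Put $\alpha(x,k_0)=\psi'(x)\beta(k_0)+\psi(x)\beta'(k_0)$ and

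$$\delta(x,\kappa)=\alpha\eta-\partial_0\{(k_0-x)\alpha\eta\}-\sum_{j\ge1}\partial_j(k_j\alpha\eta)+\sum J_{ij}(\alpha\eta_{ij}).$$

We claim that, for all real $z$ and all smooth $\chi$,

$$\int\delta(x_z,\kappa)\chi(x_z)\,d\kappa=0,\qquad (10)$$

$$\int(\partial_x\delta)(x_z,\kappa)\,d\kappa=0,\qquad (11)$$

$$\int\delta(x,\kappa)\,dk_0=\psi'(x)q(k).\qquad (12)$$

Equation (12) follows from $\int\alpha\,dk_0=\psi'(x)$. For the other two, consider either term $\psi_1(x)\beta_1(k_0)$ of $\alpha$. Its contribution to $\delta$ has the form $\psi_1(x)\{d_0(\kappa)+xd_1(\kappa)\}$. Integration by parts and (8) give, for smooth $\gamma$,

$$\int d_0\,\gamma(x_z)\,d\kappa=\int\beta_1\eta\,(x\gamma)'(x_z)\,d\kappa,\qquad\int d_1\,\gamma(x_z)\,d\kappa=-\int\beta_1\eta\,\gamma'(x_z)\,d\kappa.$$

Take $\gamma=\psi_1\chi$ in the first identity and $\gamma=x\psi_1\chi$ in the second. The results cancel, which proves (10).

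Take instead $\gamma=\psi_1'$ in the first and $\gamma=(x\psi_1)'$ in the second. The results add up to $-\int\beta_1\eta\,\psi_1'(x_z)\,d\kappa$. Summing over the two terms of $\alpha$ gives $-\int\eta\,\partial_0\{\beta(k_0)\psi'(x_z)\}\,d\kappa=0$, which proves (11).

*Part 3: the two models.* The variable $x$ enters $\delta$ only through $\psi,\psi',x\psi$ and $x\psi'$. Hence

$$\delta(x,\kappa)=\tfrac12\int_{-1}^1e^{i\lambda x}\Gamma(\lambda,\kappa)\,d\lambda,$$

where $\Gamma$ is bounded and has compact support in $\kappa\in(0,1)\times Q$. In particular $|\Gamma|/p$ is bounded. Let

$$U=(S,\Lambda,K_0,K),\qquad f(x,U)=\cos(S+\Lambda x).$$

Take $U$ independent of $Z$, with density

$$\frac1{4\pi}\left\{p(k)+\varepsilon\,\mathrm{Re}\big(e^{-is}\Gamma(\lambda,\kappa)\big)\right\}\quad\text{on }[0,2\pi]\times[-1,1]\times[0,1]\times Q.$$

For small $\varepsilon$ this is a probability density. Under it $(K_0,K)$ has density $p(k)$, and (ii) holds. For any bounded Borel function $\chi_1$, the substitution $u=s+\lambda x$ gives

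$$E\{\chi_1(f(x,U))\,|\,\kappa\}=b_0+\varepsilon b_1\frac{\delta(x,\kappa)}{p(k)},\qquad b_j=\frac1{2\pi}\int_0^{2\pi}\chi_1(\cos u)\cos^ju\,du.$$

By (10), $E\{\chi_1(Y)\chi(X)|Z=z\}$ does not depend on $\varepsilon$. So the observed distribution does not depend on $\varepsilon$.

Taking $\chi_1(y)=y$ on $[-1,1]$ gives $F(x)=\varepsilon\delta(x,\kappa)/(2p(k))$. By (9) and (12), condition (5) holds and

$$\theta(x)=\varepsilon\psi''(x)/2.$$

By (11), $Eh(X_z,U)=0$. By (10), $Ef(X_z,U)=0$ for all $z$, and differentiating gives $E\{h(X_z,U)\,\partial X_z/\partial z\}=0$. So (W) holds. The models with $\varepsilon=0$ and with small $\varepsilon\ne0$ both lie in $\mathcal M$ and differ in $\theta(x_0)$. $\blacksquare$

**Proof of Theorem 4:**

(a) Repeat parts 2 and 3 of the last proof with

$$D=1,\qquad Q=(0,1),\qquad p(k)=\tfrac12k^{-1/2},\qquad\eta(k)=k^{-1/2}-1.$$

The function $\eta$ is integrable, and $k\eta$ is absolutely continuous and vanishes at 0 and 1. The integrations by parts therefore remain valid. Now $q=\eta-(k\eta)'=p$, so

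$$\delta=\alpha p-\eta\,\partial_0\{(k_0-x)\alpha\}.$$

Since $0\le\eta\le2p$, the ratio $|\Gamma|/p$ is again bounded. As before, (ii) and (W) hold, the observed distribution is free of $\varepsilon$, and $\theta=\varepsilon\psi''/2$. Also $a(z)=E(K_1)=1/3$. Finally, (12) gives $\int\Gamma\,dk_0=2i\lambda\hat\psi(\lambda)p(k)$. The density of $(S,\Lambda,K_1)$ thus factorizes, and $f(\cdot,U)$ is independent of $K_1$.

(b) Let $K_0$ be uniform on $[-1,1]$, and let $K_1$ be independent of it and uniform on $\{1,2\}$. Let $\tau_j$ be the inverse of $z\mapsto jz+z^3$. Let $\gamma$ be a nonzero smooth function supported in $[-1/4,1/4]$, with $0\le\gamma\le1$. For $0\le\varepsilon\le1/2$, put

$$d(x)=\varepsilon(-1)^{K_1}\gamma(x)\,\gamma(\tau_{K_1}(x-K_0)).$$

Let $f(x,U)$ be the $S$-quantile of the density $\{1+d(x)y\}/2$ on $[-1,1]$, where $S$ is a further independent variable, uniform on $[0,1]$. This density is at least $1/4$. So $f$ is smooth in $x$, and each derivative is uniformly bounded.

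Given $Z=z$, the density of $(X,Y)$ is

$$\frac18\sum_{j=1}^2I(|x-jz-z^3|\le1)\{1+\varepsilon(-1)^j\gamma(x)\gamma(z)y\},\qquad|y|\le1.$$

Wherever $\gamma(x)\gamma(z)\ne0$, both indicators equal 1, so the terms in $\varepsilon$ cancel. On the other hand, the substitution $k_0=x-jz-z^3$ gives

$$Ef(x,U)=\frac{Ed(x)}3=\frac{\varepsilon\gamma(x)}{12}\sum_{j=1}^2(-1)^j\int\gamma(z)(j+3z^2)\,dz=\frac{\varepsilon\gamma(x)}{12}\int\gamma.$$

Thus $\theta$ vanishes identically when $\varepsilon=0$, but not when $\varepsilon>0$. $\blacksquare$
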